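# An SDP-based pivoting algorithm for higher-order correlation clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study disagreement minimization in hypergraph correlation clustering with arbitrary nonnegative weights. Let $n$ be the number of nodes, $m$ the number of negative hyperedges, and $k$ the maximum size of a negative hyperedge. Fukunaga (2019) gave an $O(k\log n)$-approximation algorithm for this problem. We give a randomized algorithm with expected approximation factor $O(k\sqrt{\log n}+\sqrt{k\log m\log n})$, with no restriction on the positive hyperedges. This factor is always $O(k\log n)$, and it is asymptotically smaller whenever $\log m=o(k\log n)$. For $m=n^{O(1)}$ it is $O(k\sqrt{\log n}+\sqrt k\log n)$. The same algorithm achieves $O(k\sqrt{\log m}+\sqrt k\log m)$ regardless of $n$, and $O(k)$ when $m=k^{O(1)}$. It rounds a new semidefinite relaxation. For $5\le k\le\log_2 n$ and $m=n^{O(1)}$, we show that the previous linear relaxation has integrality gap $\Omega(k\log n)$, and that our analysis of the new relaxation is tight up to a factor $O(\log k)$.

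**Keywords** Correlation clustering · Hypergraph · SDP-rounding algorithm · Steiner multicut

## 1 Introduction

### 1.1 Problem formulation

An instance of the hypergraph correlation clustering is a hypergraph $G=(V,E)$ with a weight $w(e)\ge0$ on each hyperedge. The set $E$ is partitioned into the set $E_+$ of *positive* hyperedges and the set $E_-$ of *negative* hyperedges. A *clustering* is a partition of $V$, and it *splits* a hyperedge if no cluster contains the whole hyperedge. The *disagreement* of a clustering is the weight of the positive hyperedges that it splits plus the weight of the negative hyperedges that it does not split. The task is to minimize the disagreement.

We write $n=|V|$ and $m=\max\{2,|E_-|\}$, and we let $k$ be the maximum size of a negative hyperedge. A node is a *terminal* if it lies in a negative hyperedge. The set of terminals is denoted by $T$, and its size by $\nu$. Note that $\nu\le\min\{n,km\}$.

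### 1.2 Motivation

Higher-order relationships were brought into correlation clustering by Kim et al. (2011) for image segmentation. Fukunaga (2019) proved that region growing on a linear programming (LP) relaxation achieves an $O(k\log n)$-approximation. We know of no published improvement of this bound for general weighted hypergraphs.

The two factors in the bound have different origins. The LP only guarantees that a negative hyperedge which has to be split contains a pair of nodes at distance about $1/k$. Separating all such pairs then costs a factor $\log n$, as in the multicut problem. However, a hyperedge is split as soon as *any* of its pairs is separated. If its nodes are spread over many independent directions, then a single random projection has many chances to split it. Our aim is to exploit these chances. We will see that the LP is too weak for this purpose, so we use semidefinite programming (SDP).

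### 1.3 Contributions

We present a randomized algorithm that runs in expected polynomial time and whose expected disagreement is $O(\alpha)$ times the optimum (Theorem 1), where
$$
\alpha=k\sqrt{\frac{\log\nu}{\log(2+k/\log m)}}+\sqrt{k\log m\,\log\nu}. \tag{1}
$$
The weights and the sizes of the positive hyperedges are arbitrary. The following table lists some consequences (Corollary 1). The previous guarantee is $O(k\log n)$ in every row.

| Instances | Our factor |
|---|---|
| all | $O(k\sqrt{\log n}+\sqrt{k\log m\log n})$ |
| all | $O(k\sqrt{\log m}+\sqrt k\log m)$ |
| $m=n^{O(1)}$ | $O(k\sqrt{\log n}+\sqrt k\log n)$ |
| $m=k^{O(1)}$ | $O(k)$ |

Thus, with polynomially many negative hyperedges, we gain a factor $\Omega(\min\{\sqrt k,\sqrt{\log n}\})$. If in addition $k=n^{\Omega(1)}$, the logarithm disappears. Our factor is never asymptotically worse than $k\log n$. It gives no improvement when $\log m=\Omega(k\log n)$, which includes the case of constant $k$ and $m=n^{\Omega(1)}$.

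We also prove lower bounds for $5\le k\le\log_2n$ and $m=n^{O(1)}$, where our factor is $O(\sqrt k\log n)$. In this range, the LP of Fukunaga (2019) has integrality gap $\Omega(k\log n)$, and our SDP has integrality gap $\Omega(\sqrt k\log n/\log k)$ (Theorem 2).

The algorithm has two main ingredients. The SDP attaches to each negative hyperedge a system of orthogonal vectors, which record where the hyperedge is split for the first time. The rounding replaces Gaussian projections of the SDP solution by the midpoints of their upper and lower Lipschitz envelopes. The resulting functions vary little on every short positive hyperedge, however many nodes it has. At the same time, the probability that they fail to spread out a negative hyperedge decays exponentially in the number of its long orthogonal vectors.

### 1.4 Organization

Section 2 discusses earlier work and the techniques that we borrow. Section 3 presents the relaxation and outlines the algorithm. Section 4 proves the approximation guarantee, and Sect. 5 proves the integrality gaps. Section 6 gives concluding remarks.

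## 2 Related work

### 2.1 Correlation clustering

Correlation clustering is due to Bansal et al. (2004). On weighted graphs, disagreement minimization admits an $O(\log n)$-approximation (Charikar et al. 2005; Demaine et al. 2006), and it is equivalent to the multicut problem (Demaine et al. 2006). Besides his general bound, Fukunaga (2019) gave an $O(r)$-approximation for complete $r$-partite hypergraphs with uniform weights. Gleich et al. (2018) and Li et al. (2018) gave $O(k)$-approximations for complete $k$-uniform hypergraphs with restricted weights. We do not treat these complete settings separately.

### 2.2 Cut problems and rounding techniques

If the positive hyperedges are ordinary edges and every negative hyperedge must be split, the problem is the Steiner multicut problem (Klein et al. 1997). For this case, Gupta et al. (2010) achieve the factor $O(\log\nu\log m)$, and Schwartz and Sharoni (2020) achieve $O(k\log m\sqrt{\log\nu}\log\log\nu)$. Our factor improves on the latter. It improves on the former when $k=o(\log m\sqrt{\log\nu})$, but the former is better for much larger $k$. Jozefiak and Shepherd (2023) study the related sparsest cut problem in which both supply and demand are hypergraphs.

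The factor $\sqrt{\log\nu}$ comes from the geometry of squared Euclidean metrics discovered by Arora et al. (2009) and sharpened by Lee (2005). Applying Gaussian concentration to the maximum of a projection over a small ball is an idea from proofs of their structure theorem; see the notes of Rothvoss (2016). Our Lemma 5 uses this idea, together with the envelopes of McShane (1934). A similar square-root trade-off between distortion and failure probability appears in the orthogonal separators of Chlamtáč et al. (2006), which Louis and Makarychev (2014) extended to hypergraphs. Those separators control pairs of nodes, whereas we need a joint bound for a whole negative hyperedge. Our pivoting step is the random-order ball carving of Calinescu et al. (2005). Our gap instances adapt the expander and hypercube examples for multicut of Garg et al. (1996) and Agarwal et al. (2005).

## 3 Preliminaries

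### 3.1 Notations

Logarithms are natural unless a base is shown. We discard hyperedges of size one, whose contribution does not depend on the clustering, and we merge parallel negative hyperedges. We assume $E_-\ne\emptyset$, since otherwise a single cluster is optimal. Hence $k,\nu\ge2$ and $m\le\nu^k$. For a pseudometric $D$, a node $u$ and a node set $S$, let $D(u,S)=\min_{v\in S}D(u,v)$. As is customary, we ignore numerical precision in solving SDPs and in sampling real random variables.

We use the Gaussian concentration inequality (Boucheron et al. 2013, Theorem 5.6): if $g$ is a standard Gaussian vector and $\varphi$ is $\kappa$-Lipschitz in the Euclidean norm, then
$$\Pr\big[|\varphi(g)-\mathbb E\varphi(g)|>x\big]\le2\exp(-x^2/(2\kappa^2))\qquad\text{for all }x>0.$$

### 3.2 SDP relaxation

Fix an arbitrary ordering $v_1,\dots,v_{|e|}$ of each negative hyperedge $e$. The relaxation has the following variables:

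- a number $x_e\in[0,1]$ for each $e\in E$;
- a vector $z_v$ with $\|z_v\|^2=1/2$ for each $v\in V$;
- a vector $p_{e,i}$ for each $e\in E_-$ and $i=2,\dots,|e|$.

We abbreviate $d(u,v)=\|z_u-z_v\|^2$, $y_{e,i}=\|p_{e,i}\|^2$, and $\Delta_{e,i}=z_{v_i}-z_{v_{i-1}}$. The objective is to minimize
$$\sum_{e\in E_+}w(e)x_e+\sum_{e\in E_-}w(e)(1-x_e).$$
The first two groups of constraints are
$$d(u,u')\le d(u,v)+d(v,u'),\qquad\forall u,v,u'\in V,\tag{2}$$
$$d(u,v)\le x_e,\qquad\forall e\in E_+,\ \forall u,v\in e.\tag{3}$$
For each $e\in E_-$, we further require
$$x_e\le\sum_i y_{e,i},\tag{4}$$
$$\langle p_{e,i},p_{e,i'}\rangle=0,\qquad\forall i\ne i',\tag{5}$$
$$\langle p_{e,i},\Delta_{e,i}\rangle=y_{e,i}\ \ \forall i,\qquad \langle p_{e,i'},\Delta_{e,i}\rangle=0\ \ \forall i<i',\tag{6}$$
$$\sum_i|\langle p_{e,i},z_u-z_v\rangle|\le d(u,v),\qquad\forall u,v\in V.\tag{7}$$
With auxiliary variables for the absolute values, this is an SDP of polynomial size. Constraints (6) and (7) imply
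$$y_{e,i}\le d(v_{i-1},v_i).\tag{8}$$

**Lemma 1** *The optimal value of the SDP is at most the minimum disagreement.*

*Proof* Given a clustering, assign orthonormal vectors to the clusters, and let $z_v$ be $1/\sqrt2$ times the vector of the cluster of $v$. Then $d(u,v)$ is $0$ within a cluster and $1$ across clusters. Set $x_e=1$ if $e$ is split, and $x_e=0$ otherwise. If a negative hyperedge $e$ is split, take the smallest $i$ with $\Delta_{e,i}\ne0$ and set $p_{e,i}=\Delta_{e,i}$. All other vectors $p_{e,i}$ are zero.

Constraints (2)–(6) are immediate. By the Cauchy–Schwarz inequality, the left-hand side of (7) is at most $\sqrt{d(u,v)}=d(u,v)$. The objective value equals the disagreement. □

### 3.3 Overview of our algorithm

Fix an optimal solution of the SDP. For each power of two $N$ with $1\le N\le k$, define
$$\tau_N=\frac1{10\,k^{1/3}N^{2/3}},$$
and let $H_N$ be the set of $e\in E_-$ such that $y_{e,i}\ge\tau_N$ for at least $N$ indices $i$.

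**Lemma 2** *Every $e\in E_-$ with $x_e\ge1/2$ belongs to some $H_N$.*

*Proof* We have $\sum_iy_{e,i}\ge1/2$ by (4), and $\sum_{\ell=1}^k\ell^{-2/3}\le3k^{1/3}$. Hence, for some $\ell\le k$, the $\ell$th largest of the numbers $y_{e,i}$ is at least $1/(6k^{1/3}\ell^{2/3})$. Take the power of two $N$ with $N\le\ell<2N$, and use $6\cdot2^{2/3}<10$. □

Our algorithm consists of three steps:

(i) solve the SDP;

(ii) for each $N$, compute a clustering $\mathcal C_N$ that splits all hyperedges in $H_N$;

(iii) output the common refinement of the clusterings $\mathcal C_N$.

Step (ii) uses Algorithm 1 below. It depends on numbers $a,L>0$ and on a distribution over pairs $(D,P)$, where $D$ is a pseudometric on $V$ and $P\subseteq T$ is a set of pivoting nodes. These are specified in Sect. 4.2. Empty clusters are discarded.

---
**Algorithm 1** Pivoting algorithm for $H_N$

1. draw $\xi_0$ uniformly from $[0,a/L]$
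2. $U\leftarrow\{u\in V: d(u,T)\le\xi_0\}$, $\ \mathcal C\leftarrow\{V\setminus U\}$
3. **while** $U\ne\emptyset$, execute Lines 4 and 5 (one *round*):
4. independently draw $(D,P)$ and a uniform $\xi\in[2a,3a]$, and order $P$ uniformly at random
5. for each $c\in P$ in this order, let $B(c)=\{u\in V:D(c,u)\le\xi\}$, add $B(c)\cap U$ to $\mathcal C$, and remove $B(c)$ from $U$
6. output $\mathcal C$

---

## 4 $O(\alpha)$-approximation for general hypergraphs

In Sects. 4.1 and 4.2, we fix $N$ and write $\tau=\tau_N$ and $H=H_N$.

### 4.1 Analysis of pivoting

We need the following properties of $(D,P)$, for some $M\ge1$. The first three must hold for every outcome.

- **(P1)** $D(u,v)\le L\,d(u,v)$ for all $u,v\in V$.
- **(P2)** For each $u\in V$, at most $M$ nodes $c\in P$ satisfy $D(u,c)\le4a$.
- **(P3)** If $P\ne\emptyset$, then every $e\in H$ has $D$-diameter greater than $6a$.
- **(P4)** For each $v\in T$, with probability at least $1/2$ some $c\in P$ satisfies $D(v,c)\le a$.

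**Lemma 3** *Under (P1)–(P4), Algorithm 1 stops after $O(\log n)$ rounds in expectation and splits every hyperedge in $H$. It splits each $e\in E_+$ with probability $O(x_eL(1+\log M)/a)$.*

*Proof* The cluster formed in Line 2 contains no terminal. Every other cluster has diameter at most $6a$ in the pseudometric of its round. Hence (P3) shows that no cluster contains a member of $H$.

Let $u\in U$, and let $v$ be a terminal nearest to $u$ with respect to $d$. By (P1), $D(u,v)\le L\xi_0\le a$ in every round. By (P4), each round therefore removes $u$ with probability at least $1/2$. This bounds the expected number of rounds.

Let $e\in E_+$ and $\delta=Lx_e$. We may assume $\delta\le a$, since otherwise the claim is trivial. The function $d(\cdot,T)$ varies by at most $x_e$ on $e$, so Line 2 splits $e$ with probability at most $\delta/a$. It remains to consider the case $e\subseteq U$ after Line 2. Then $e$ is split only if the first ball $B(c)$ that meets $e$ does not contain $e$.

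Consider one round and condition on $(D,P)$. The $D$-diameter of $e$ is at most $\delta$ by (3) and (P1). Let $c_1,c_2,\dots$ be the nodes of $P$ within $D$-distance $3a$ of $e$, in nondecreasing order of this distance. They all lie within distance $4a$ of any fixed node of $e$, so there are at most $M$ of them.

Suppose that $B(c_j)$ is the first ball of the round to meet $e$, and that it does not contain $e$. Then $D(c_j,e)\le\xi<D(c_j,e)+\delta$. Moreover, $c_j$ precedes $c_1,\dots,c_{j-1}$ in the random order, because their balls also meet $e$. These two conditions hold together with probability at most $\delta/(aj)$. The sum over $j$ is at most $(\delta/a)(1+\log M)$.

Finally, the probability that no ball meets $e$ in the first $\ell$ rounds is at most $2^{-\ell}$, and the rounds use independent randomness. Thus $e$ is split with probability at most $\delta/a+2(\delta/a)(1+\log M)$. □

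### 4.2 Choice of the pseudometric and the pivoting nodes

Let $\lambda=10\log(8m)$. We define an integer $s\ge1$, a real number $t\ge1$, and a function $\psi$ as follows:
$$
\begin{array}{llll}
s=\lceil\lambda/N\rceil, & t=1, & \psi(N)=\sqrt{\lambda/N} & \text{if }N\le\lambda,\\[2pt]
s=1, & t=\sqrt{1+\log(N/\lambda)}, & \psi(N)=1/t & \text{if }N>\lambda.
\end{array}
$$
In both cases $\sqrt s/t\le\sqrt2\,\psi(N)$. The case $2^s>\nu$ is easy and is handled in Lemma 7. Until then we assume $2^s\le\nu$, and we set
$$
a=2^{-9}\,t\sqrt{s\tau},\qquad \rho=2^{-25}\tau,\qquad L=\sqrt{12\log\nu/\rho}.\tag{9}
$$

Draw independent standard Gaussian vectors $g_1,\dots,g_s$ in the space of the SDP solution. For $v\in V$ and $\theta\in\{-1,1\}^s$, let
$$
X(v)=\frac1{\sqrt s}\big(\langle g_j,z_v\rangle\big)_{j=1}^s\in\mathbb R^s,\qquad g_\theta=\frac1{\sqrt s}\sum_{j=1}^s\theta_jg_j,\qquad f_\theta(v)=\langle g_\theta,z_v\rangle=\langle\theta,X(v)\rangle .
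$$
Each $g_\theta$ is a standard Gaussian vector. For $u,v\in V$, define
$$
h_\theta(u)=\frac12\Big(\max_{v'\in T}\{f_\theta(v')-L\,d(u,v')\}+\min_{v'\in T}\{f_\theta(v')+L\,d(u,v')\}\Big),
$$
$$
D(u,v)=\max_\theta|h_\theta(u)-h_\theta(v)|.
$$
Call a terminal $v$ *typical* if $|h_\theta(v)-f_\theta(v)|\le a/4$ for all $\theta$.

If some $e\in H$ has $D$-diameter at most $6a$, let $P=\emptyset$. Otherwise, let $P$ be a maximal set of typical terminals whose pairwise $D$-distances exceed $a$. Since $2^s\le\nu$, the pair $(D,P)$ can be computed in polynomial time.

**Lemma 4** *Properties (P1)–(P3) hold with $M=35^s$.*

*Proof* By (2), each function $u\mapsto f_\theta(v')\pm L\,d(u,v')$ is $L$-Lipschitz with respect to $d$. Maxima, minima and averages preserve this property, which proves (P1). Property (P3) holds by the definition of $P$.

For (P2), note that $\max_\theta|f_\theta(c)-f_\theta(c')|=\|X(c)-X(c')\|_1$. For typical $c$ and $c'$, this differs from $D(c,c')$ by at most $a/2$. Distinct nodes $c,c'\in P$ within $D$-distance $4a$ of $u$ satisfy $a<D(c,c')\le8a$, and hence
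$$a/2<\|X(c)-X(c')\|_1\le17a/2.$$
The $\ell_1$-balls of radius $a/4$ around these points $X(c)$ are disjoint, and they lie in one $\ell_1$-ball of radius $35a/4$. Comparing volumes in $\mathbb R^s$ shows that there are at most $35^s$ of them. □

To prove (P4), we show that $h_\theta-f_\theta$ is usually determined by nearby terminals. For $u\in T$, let $T_u=\{v\in T:d(u,v)\le\rho\}$, and define
$$
\varphi_u(g)=\frac12\Big(\max_{v\in T_u}\{\langle g,z_v-z_u\rangle-L\,d(u,v)\}+\min_{v\in T_u}\{\langle g,z_v-z_u\rangle+L\,d(u,v)\}\Big).
$$
This definition gives
$$
\varphi_u(-g)=-\varphi_u(g),\qquad |\varphi_u(g)-\varphi_u(g')|\le\max_{v\in T_u}|\langle g-g',z_v-z_u\rangle|.\tag{10}
$$

**Lemma 5** *(a) With probability at least $7/8$,*
$$h_\theta(u)=f_\theta(u)+\varphi_u(g_\theta)\qquad\text{for all }u\in T\text{ and all }\theta.\tag{11}$$
*(b) For each $u\in T$, with probability at least $7/8$, $|\varphi_u(g_\theta)|\le a/4$ for all $\theta$.*

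*Proof* (a) The difference $f_\theta(v)-f_\theta(u)$ is a centered Gaussian with variance $d(u,v)$. If $d(u,v)>\rho$, then
$$\Pr\big[|f_\theta(v)-f_\theta(u)|>L\,d(u,v)\big]\le2\exp(-L^2\rho/2)=2\nu^{-6}.$$
There are at most $\nu$ choices of $\theta$ and at most $\nu^2/2$ pairs of terminals. So, with probability at least $1-\nu^{-3}\ge7/8$, none of these events occurs. In that case, for $u\in T$ and $v\in T\setminus T_u$,
$$f_\theta(v)-L\,d(u,v)\le f_\theta(u)\le f_\theta(v)+L\,d(u,v).$$
Since $u\in T_u$, both extrema in $h_\theta(u)$ are attained in $T_u$. This gives (11).

(b) By (10), $\varphi_u(g_\theta)$ has mean zero, and $\varphi_u$ is $\sqrt\rho$-Lipschitz. By (9), $(a/4)^2/(2\rho)=4t^2s\ge4s$. Gaussian concentration and a union bound over $\theta$ bound the failure probability by $2^{s+1}\exp(-4s)<1/8$. □

The next lemma is the heart of the analysis. The error terms $\varphi_u(g_\theta)$ depend on the Gaussian vectors, so they could conceivably cancel the differences of $f_\theta$ on a negative hyperedge. Constraint (7) allows us to keep these terms almost fixed while we resample many independent coordinates.

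**Lemma 6** *Let $e=\{v_1,\dots,v_{|e|}\}\in H$. Let $\mathcal F_e$ be the event that*
$$\big|\langle g_\theta,\Delta_{e,i}\rangle+\varphi_{v_i}(g_\theta)-\varphi_{v_{i-1}}(g_\theta)\big|\le6a\qquad\text{for all }\theta\text{ and all }i=2,\dots,|e|.$$
*Then $\Pr[\mathcal F_e]\le1/(8m)$.*

*Proof* Choose a set $I$ of exactly $N$ indices with $y_{e,i}\ge\tau$. By (5), the vectors $\hat p_i=p_{e,i}/\sqrt{y_{e,i}}$, $i\in I$, are orthonormal. Write
$$g_j=g_j^\perp+\sum_{i\in I}\gamma_{ij}\hat p_i,$$
where $g_j^\perp$ is orthogonal to all $\hat p_i$. The coefficients $\gamma_{ij}$ are independent standard Gaussians, and they are independent of the vectors $g_j^\perp$.

On $[-t,t]$, the standard Gaussian density is at least its value at $t$. Hence we can generate each $\gamma_{ij}$ independently as follows. With probability
$$q=\sqrt{2/\pi}\;t\exp(-t^2/2),$$
we declare it *free* and draw it uniformly from $[-t,t]$. Otherwise we draw it from the residual distribution. If $N\le\lambda$, then $t=1$ and $q>0.48$. If $N>\lambda$, then $q\ge0.48\sqrt{\lambda/N}\ge0.48\lambda/N$. In both cases,
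$$qsN\ge0.48\lambda\ge4\log(8m).\tag{12}$$

Let $J_i=\{j:\gamma_{ij}\text{ is free}\}$ and $\beta_i=|J_i|$. Condition on all sets $J_i$, all coefficients that are not free, and all vectors $g_j^\perp$. The free coefficients remain independent and uniform on $[-t,t]$. Let $g_\theta^0$ be the vector obtained from $g_\theta$ by setting all free coefficients to zero. It is fixed by the conditioning.

We first control the error terms. For $u\in T$ and $v\in T_u$, constraint (7) gives
$$
|\langle g_\theta-g^0_\theta,z_v-z_u\rangle|\le t\sqrt s\sum_{i\in I}|\langle\hat p_i,z_v-z_u\rangle|\le\frac{t\sqrt s\,d(u,v)}{\sqrt\tau}\le\frac{t\sqrt s\,\rho}{\sqrt\tau}\le\frac a2 .
$$
By (10), $|\varphi_u(g_\theta)-\varphi_u(g_\theta^0)|\le a/2$ for every value of the free coefficients. Consequently, $\mathcal F_e$ implies that for every $i\in I$ the point $A_i=X(v_i)-X(v_{i-1})$ lies in the set
$$
K_i=\big\{A\in\mathbb R^s:\ |\langle\theta,A\rangle+\varphi_{v_i}(g^0_\theta)-\varphi_{v_{i-1}}(g^0_\theta)|\le7a\ \text{ for all }\theta\big\}.
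$$
The set $K_i$ is fixed by the conditioning, and its $\ell_1$-diameter is at most $14a$.

We now reveal the free coefficients in increasing order of $i$. The $j$th coordinate of $A_i$ is $\langle g_j,\Delta_{e,i}\rangle/\sqrt s$. By (6), it does not depend on $\gamma_{i'j}$ for $i'>i$, and the coefficient of $\gamma_{ij}$ in it is $\sqrt{y_{e,i}/s}\ge\sqrt{\tau/s}$. Given the earlier coefficients, the event $A_i\in K_i$ therefore confines $(\gamma_{ij})_{j\in J_i}$ to a set of $\ell_1$-diameter at most
$$14a\sqrt{s/\tau}=\tfrac{14}{512}\,ts\le ts/20.$$
Such a set lies in an $\ell_1$-ball of radius $ts/20$, whose volume is $(2ts/20)^{\beta_i}/\beta_i!$. Dividing by $(2t)^{\beta_i}$, we see that the conditional probability of $A_i\in K_i$ is at most $(s/20)^{\beta_i}/\beta_i!$. This bound also holds when $\beta_i=0$.

We multiply these bounds and remove the conditioning. The $\beta_i$ are independent binomial variables with parameters $s$ and $q$. For one such variable $\beta$, we obtain
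$$
\Pr[\mathcal F_e]\le\mu^N,\qquad\text{where }\mu=\mathbb E\Big[\frac{(s/20)^\beta}{\beta!}\Big].
$$
If $N>\lambda$, then $s=1$ and $\mu=1-q+q/20\le\exp(-qs/4)$. If $N\le\lambda$, we use $(s/10)^\beta/\beta!\le\exp(s/10)$ and $q>0.4$ to get
$$\mu\le\exp(s/10)\,\mathbb E[2^{-\beta}]=\exp(s/10)(1-q/2)^s\le\exp(-qs/4).$$
In either case, (12) gives $\Pr[\mathcal F_e]\le\exp(-qsN/4)\le1/(8m)$. □

**Lemma 7** *In expected polynomial time, we can compute a random clustering $\mathcal C_N$ that always splits every hyperedge in $H_N$ and that splits each $e\in E_+$ with probability*
$$O\big(x_e\,\psi(N)\sqrt{\log\nu}\,/\,\tau_N\big).$$

*Proof* First suppose $2^s\le\nu$, and use the pair $(D,P)$ constructed above. By Lemma 4, only (P4) needs to be verified. Fix $v\in T$. By Lemmas 5 and 6, the following hold simultaneously with probability at least $5/8$:

- identity (11) is valid;
- $|\varphi_v(g_\theta)|\le a/4$ for all $\theta$;
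- no event $\mathcal F_e$ with $e\in H$ occurs.

Then $v$ is typical, and every $e\in H$ has $D$-diameter greater than $6a$. By the maximality of $P$, some $c\in P$ satisfies $D(v,c)\le a$. So Lemma 3 applies, and the claim follows from
$$
\frac{L(1+\log M)}a=O\Big(\sqrt{\frac{\log\nu}\tau}\cdot\frac s{t\sqrt{s\tau}}\Big)=O\Big(\frac{\psi(N)\sqrt{\log\nu}}\tau\Big).
$$

Next suppose $2^s>\nu$. Then $s>1$, and so $t=1$. Use $D=d$, $P=T$, $L=1$, $M=\nu$ and $a=\tau/7$. Property (P3) follows from (8), and the other properties are trivial. Lemma 3 gives the probability $O(x_e\log\nu/\tau)$. This suffices because $\log\nu\le\sqrt{s\log\nu}\le\psi(N)\sqrt{2\log\nu}$. □

### 4.3 Approximation factor

**Theorem 1** *For every instance of the hypergraph correlation clustering, the algorithm of Sect. 3.3 runs in expected polynomial time. Its expected disagreement is $O(\alpha)$ times the optimal value of the SDP, and hence $O(\alpha)$ times the minimum disagreement, where $\alpha$ is defined in (1).*

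*Proof* By Lemmas 2 and 7, the output splits every negative hyperedge with $x_e\ge1/2$. Any other negative hyperedge contributes at most $w(e)\le2w(e)(1-x_e)$.

A positive hyperedge is split by the output only if some $\mathcal C_N$ splits it. The quantity $N\psi(N)^2$ equals $\lambda$ for $N\le\lambda$, and it equals $N/(1+\log(N/\lambda))$ for $N>\lambda$. It is therefore nondecreasing, and $\psi(N)\le\sqrt{k/N}\,\psi(k)$ for $N\le k$. Summing over the powers of two $N\le k$, we get
$$
\sum_N\frac{\psi(N)}{\tau_N}\le10\,k^{5/6}\psi(k)\sum_NN^{1/6}=O(k\,\psi(k)).
$$
By Lemma 7, each $e\in E_+$ is thus split with probability $O(x_e\,k\psi(k)\sqrt{\log\nu})$.

It remains to compare this factor with $\alpha$. Since $m\ge2$, we have $\lambda\le40\log m$. If $k\le\lambda$, then $k\psi(k)=\sqrt{k\lambda}=O(\sqrt{k\log m})$. If $k>\lambda$, then
$$\log(2+k/\log m)\le\log(42k/\lambda)\le4/\psi(k)^2.$$
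In both cases $k\psi(k)\sqrt{\log\nu}=O(\alpha)$. As $\alpha=\Omega(1)$, the theorem follows from linearity of expectation and Lemma 1. □

**Corollary 1** *The approximation factor in Theorem 1 is*

*(a) $O(k\sqrt{\log n}+\sqrt{k\log m\log n})$, and in particular $O(k\log n)$;*

*(b) $O(k\sqrt{\log m}+\sqrt k\log m)$;*

*(c) $O(k)$ if $m=k^{O(1)}$.*

*Proof* Part (a) follows from $\nu\le n$ and $m\le n^k$.

For (b), we use $\log\nu\le\log k+\log m$. If $\log m\le\sqrt k$, then $\log(2+k/\log m)\ge\frac12\log k$. Otherwise $\log k\le2\log m$. In both cases, the first term of (1) is $O(k\sqrt{\log m})$. The second term is at most $\sqrt{k\log k\log m}+\sqrt k\log m$.

In (c), we have $\log\nu=O(\log k)$ and $\log(2+k/\log m)=\Omega(\log k)$. Hence $\alpha=O(k+\sqrt k\log k)=O(k)$. □

## 5 Integrality gaps

The LP of Fukunaga (2019) has the same objective function as our SDP. Its variables are the numbers $x_e\in[0,1]$ and a pseudometric $x_{uv}\in[0,1]$ on $V$. It requires $x_{uv}\le x_e$ for $u,v\in e\in E_+$, and $x_e\le\sum_ix_{v_{i-1}v_i}$ for $e\in E_-$.

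We use three known facts, in which $c>0$ denotes an absolute constant.

- For every large even $n$, there is a 3-regular graph on $n$ nodes in which at least $c|A|$ edges leave each set $A$ with $|A|\le n/2$ (Bollobás 1988).
- For large $\ell$ and every $b\le\ell/6$, there is a binary linear code of length $\ell$, dimension $b$ and minimum distance at least $\ell/4$. This is a case of the Gilbert–Varshamov bound (van Lint 1999).
- Let $A\subseteq\{0,1\}^\ell$ with $0<|A|\le2^{\ell-1}$, and let $\partial_A(v)$ be the number of hypercube neighbors of $v$ outside $A$. Then $\sum_{v\in A}\sqrt{\partial_A(v)}\ge c|A|\sqrt{\log(2^\ell/|A|)}$ (Talagrand 1993).

**Theorem 2** *Let $n$ be a sufficiently large power of two, and let $5\le k\le\log_2n$. Among instances with $n$ nodes and at most $n^5$ negative hyperedges, each of size $k$, there are*

*(a) an instance whose minimum disagreement is $\Omega(k\log n)$ times the optimal value of the LP;*

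*(b) an instance whose minimum disagreement is $\Omega(\sqrt k\log n/\log k)$ times the optimal value of the SDP.*

*Proof* In both instances, positive hyperedges have weight $1$ and negative hyperedges have weight $2n$. There are fewer than $2n$ positive hyperedges, so an optimal clustering splits all negative ones.

(a) The positive hyperedges are the edges of a 3-regular graph as in the first fact. Let $\ell=\lfloor\frac12\log_2n\rfloor$. A ball of radius $\ell$ in this graph has at most $3\sqrt n$ nodes. While more than $6k\sqrt n$ nodes are ungrouped, we can thus greedily form a group of $2k$ ungrouped nodes with pairwise distances greater than $\ell$. At most $n/10$ nodes remain ungrouped. The negative hyperedges are all $k$-subsets of the groups. There are at most $4^kn\le n^3$ of them.

Each cluster $A$ of an optimal clustering contains less than half of each group, so $|A|\le0.6n$. Hence at least $2c|A|/3$ edges leave $A$, and the minimum disagreement is $\Omega(n)$.

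For the LP, let $x_{uv}=\min\{1,\operatorname{dist}(u,v)/((k-1)\ell)\}$. Set $x_e=1$ on negative hyperedges and $x_e=1/((k-1)\ell)$ on positive ones. This solution is feasible and has value $O(n/(k\log n))$.

(b) Let $n=2^\ell$ and $V=\{0,1\}^\ell$. For each node $v$, there is a positive hyperedge consisting of $v$ and its $\ell$ neighbors. Let $\sigma=\lceil\ell/(20k)\rceil$ and $b=\lceil\log_2k\rceil+\sigma$, so that $b\le\ell/6$ for large $\ell$. Take a code of dimension $b$ as in the second fact. The negative hyperedges are all $k$-subsets of its cosets. Their number is at most $n(3\cdot2^b/k)^k\le n(6\cdot2^\sigma)^k\le n^5$.

Each cluster $A$ of an optimal clustering has fewer than $k$ nodes in each coset, so $|A|\le2^{-\sigma}n$. By the third fact and $\partial_A(v)\le\ell$, the cluster contains $\Omega(|A|\sqrt{\sigma/\ell})$ nodes with a neighbor outside $A$. The positive hyperedge of each such node is split. Hence the minimum disagreement is $\Omega(n/\sqrt k)$.

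We now construct an SDP solution. Let $\varepsilon=4/(k-1)\le1$ and $r=\lceil4\log(2k)\rceil$. Let $W=\{1,\dots,\ell\}^r$, and for $\omega\in W$ let $u|\omega\in\{0,1\}^r$ list the coordinates of $u$ indexed by $\omega$. Take orthonormal vectors $\mathbf b_0$ and $\mathbf b_{\omega,\zeta}$, where $\omega\in W$ and $\zeta\in\{0,1\}^r$. For a negative hyperedge $e=\{v_1,\dots,v_k\}$, let $W_{e,i}$ be the set of $\omega$ such that $v_i|\omega\ne v_{i'}|\omega$ for all $i'\ne i$. Define
$$
z_u=\sqrt{\frac{1-\varepsilon}2}\,\mathbf b_0+\sqrt{\frac\varepsilon{2|W|}}\sum_{\omega\in W}\mathbf b_{\omega,u|\omega},\qquad
p_{e,i}=\sqrt{\frac\varepsilon{2|W|}}\sum_{\omega\in W_{e,i}}\mathbf b_{\omega,v_i|\omega}.
$$
Then $\|z_u\|^2=1/2$ and $d(u,v)=\varepsilon\Pr_\omega[u|\omega\ne v|\omega]$, which implies (2). Two nodes of a positive hyperedge differ in at most two coordinates, so (3) holds with $x_e=\min\{1,2\varepsilon r/\ell\}$.

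For a negative hyperedge $e$, the code distance gives $|W_{e,i}|/|W|\ge1-k(3/4)^r\ge1/2$. Hence $y_{e,i}\ge\varepsilon/4=1/(k-1)$, and (4) holds with $x_e=1$. The vectors $p_{e,i}$ of $e$ use disjoint sets of basis vectors, which gives (5). The product $\langle p_{e,i},z_{v_{i'}}\rangle$ equals $y_{e,i}$ if $i'=i$ and zero otherwise, which gives (6).

Finally, a sequence $\omega$ contributes nothing to the left-hand side of (7) if $u|\omega=v|\omega$. Otherwise it contributes to at most two terms, at most $\varepsilon/(2|W|)$ to each. This proves (7).

The value of this solution is at most $2\varepsilon rn/\ell=O(n\log k/(k\log n))$, which yields the claimed ratio. □

## 6 Conclusion

We gave an SDP-based pivoting algorithm for weighted hypergraph correlation clustering. It matches the $O(k\log n)$ guarantee on every instance and improves it whenever $\log m=o(k\log n)$. For $m=n^{O(1)}$, its factor is $O(k\sqrt{\log n}+\sqrt k\log n)$. If moreover $5\le k\le\log_2n$, this is within $O(\log k)$ of the integrality gap of our relaxation. We leave open whether this last factor can be removed, and whether the dependence on $k$ can be improved when $m=n^{\Theta(k)}$.
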